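\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\Ve}{\mathbf{e}}
\newcommand{\Vg}{\mathbf{g}}
\newcommand{\Vp}{\mathbf{p}}
\newcommand{\Vq}{\mathbf{q}}
\newcommand{\Vu}{\mathbf{u}}
\newcommand{\Vv}{\mathbf{v}}
\newcommand{\Vw}{\mathbf{w}}
\newcommand{\Vx}{\mathbf{x}}
\newcommand{\Vy}{\mathbf{y}}
\newcommand{\ph}{\boldsymbol{\varphi}}
\newcommand{\Cb}{\mathcal{B}}
\newcommand{\Ch}{\mathcal{H}}
\newcommand{\Cp}{\mathcal{P}}
\newcommand{\ksf}{\mathsf{k}}
\newcommand{\ds}{\,\mathrm{d}s}

\title{A short proof of the decomposition theorem\\
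for nearly holomorphic shape gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cauchy-Riemann penalty in the definition of the shape gradient helps to keep a
mesh regular while it is deformed. Iglesias, Sturm and Wechsung justified this
technique by a decomposition theorem, which describes how the gradient depends on
the penalty parameter. We derive all five assertions of that theorem from one
equation and one Cauchy-Schwarz estimate, without weak convergence, subsequences
or spectral theory. The same argument covers Sobolev spaces and reproducing kernel
Hilbert spaces. We also show that the convergence to the holomorphic gradient is
linear in the standard Sobolev setting, with constants independent of the domain,
and can be arbitrarily slow in general.
\end{abstract}

\section{Introduction}\label{sec:1}
Gradient methods in shape optimisation decrease a shape function $J$ by moving a
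domain $\Omega$ along a vector field. This field is obtained by representing the
shape derivative $L=\mathrm{D}J(\Omega)$ in a Hilbert space $H$, and its effect on
a mesh of $\Omega$ depends on the inner product.

For planar domains Iglesias, Sturm and Wechsung \cite{ISW} proposed to use the
solution $\Vu_\alpha$ of
\begin{equation}\label{eq:min}
  \min_{\Vu\in H}\ \frac12\left(\|\Cb\Vu\|_{\Cp}^2+\alpha\|\Vu\|_H^2\right)
  -\alpha L(\Vu),\qquad \alpha>0,
\end{equation}
where $\Cb:H\to\Cp$ is the Cauchy-Riemann operator. The method has since been
used, for instance, in \cite{GSNS,BS}. The main theoretical result of \cite{ISW}
is Proposition~3.5, together with its kernel version, Proposition~4.5 (we refer to
the arXiv version throughout). It states that the penalty does not change the
holomorphic part of the gradient, that the remaining part and the scaled residual
$\Cb\Vu_\alpha/\sqrt\alpha$ vanish as $\alpha\to0$, and that the ordinary gradient
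is recovered as $\alpha\to\infty$. For each of the two limits, the proof in
\cite{ISW} extracts a weakly convergent subsequence, identifies its limit and then
upgrades the convergence.

Limits of this kind are classical in other fields. In Tikhonov regularisation they
are usually obtained from the spectral theorem \cite[Ch.~4--5]{EHN}. They also
follow from the monotone convergence of quadratic forms \cite{Simon} and from the
ergodic theorem for resolvents \cite[Ch.~VIII.4]{Yosida}. A recent extension to
indefinite penalties \cite{Koke} again passes through weak convergence. Direct
estimates for penalty methods are available under an inf-sup condition
\cite{Bercovier,FNPS}, but that condition can fail for the spaces admitted in
\cite{ISW}.

The approach taken here is to regard the expected limit as an approximate solution
of \eqref{eq:min} and to bound its error in the penalised norm. A single
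inequality then gives the uniform bound, the strong convergence and the decay of
the residual. The ingredients are not new. The inequality is a simple case of the
a posteriori estimates that go back to Prager and Synge \cite{PS}; see
\cite{Repin} and, for a sharp abstract form, \cite[Cor.~3.7]{AP}. Approximating
the data from the range of an operator is the idea behind the ergodic theorem and
behind approximate source conditions \cite{Hofmann,Andreev}. Our contribution is
the reduction of the whole theorem of \cite{ISW} to this inequality. We prove the
inequality in one line and use none of the results just cited.

\subsection*{Structure of the paper}
In Section~\ref{sec:2} we fix the notation and define the penalised gradient.

In Section~\ref{sec:3} we prove the decomposition theorem and specialise it to
Sobolev spaces.

In Section~\ref{sec:4} we specialise it to reproducing kernel Hilbert spaces
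(RKHS).

In Section~\ref{sec:5}, which is not needed for the proof, we examine the speed of
convergence in two examples.

\section{Cauchy-Riemann penalisation}\label{sec:2}
\subsection{The Cauchy-Riemann operator}
Throughout, $\Omega\subset\VR^2$ is a bounded Lipschitz domain and all Hilbert
spaces are real.

\begin{definition}
The Cauchy-Riemann operator acts on a vector field $\Vu=(u_1,u_2)$ by
\[
  \Cb\Vu:=(\partial_yu_2-\partial_xu_1,\ \partial_yu_1+\partial_xu_2).
\]
The fields in its kernel are called holomorphic.
\end{definition}

With $\partial\Vu$ denoting the Jacobian matrix, we have
$|\Cb\Vu|^2\le2|\partial\Vu|^2$ pointwise.

\subsection{The penalised gradient}\label{sec:setting}
Only the continuity of $\Cb$ will matter. We therefore let $H$ and $\Cp$ be
arbitrary Hilbert spaces, $\Cb:H\to\Cp$ any bounded linear operator with adjoint
$\Cb^*$, and $L\in H^*$. For $\alpha>0$ the inner product
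\[
  (\Vu,\Vv)_\alpha:=(\Vu,\Vv)_H+\frac1\alpha(\Cb\Vu,\Cb\Vv)_\Cp
\]
induces an equivalent norm $\|\cdot\|_\alpha$ on $H$.

\begin{definition}
The gradient $\ph\in H$ and the penalised gradient $\Vu_\alpha\in H$ are the Riesz
representatives of $L$ in the two inner products:
\begin{equation}\label{eq:riesz}
  (\Vu_\alpha,\Vv)_\alpha=L(\Vv)=(\ph,\Vv)_H\quad\text{for all }\Vv\in H.
\end{equation}
\end{definition}

The functional in \eqref{eq:min} equals
$\frac\alpha2(\|\Vu-\Vu_\alpha\|_\alpha^2-\|\Vu_\alpha\|_\alpha^2)$, so
$\Vu_\alpha$ is its unique minimiser.

\section{Nearly holomorphic shape gradients}\label{sec:3}
\subsection{The decomposition theorem}
The subspace $V:=\ker\Cb$ is closed because $\Cb$ is bounded. For $\Vv\in H$ we
write $\Vv=\Vv^{(1)}+\Vv^{(2)}$ with $\Vv^{(1)}\in V$ and $\Vv^{(2)}\in V^\perp$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting} the following hold.
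\begin{itemize}
\item[(i)] $\Vu_\alpha^{(1)}=\ph^{(1)}$ for all $\alpha>0$.
\item[(ii)] $\|\Vu_\alpha^{(2)}\|_H\le\|\ph^{(2)}\|_H\le\|L\|_{H^*}$ for all
  $\alpha>0$.
\item[(iii)] $(\Cb\Vu_\alpha^{(2)},\Cb\Vv)_\Cp+\alpha(\Vu_\alpha^{(2)},\Vv)_H
  =\alpha L(\Vv)$ for all $\Vv\in V^\perp$.
\item[(iv)] As $\alpha\to0$, we have $\Vu_\alpha\to\ph^{(1)}$ strongly in $H$ and
  $\Cb\Vu_\alpha/\sqrt\alpha\to0$ strongly in $\Cp$.
\item[(v)] As $\alpha\to\infty$, we have $\Vu_\alpha\to\ph$ strongly in $H$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Vw_\alpha:=\Vu_\alpha-\ph^{(1)}$. Since $\Cb\ph^{(1)}=0$, equation
\eqref{eq:riesz} reads
\begin{equation}\label{eq:error}
  \Vw_\alpha+\frac1\alpha\Cb^*\Cb\Vw_\alpha=\ph^{(2)}.
\end{equation}
A vector $\Vv$ is orthogonal to the range of $\Cb^*$ exactly when
$(\Vq,\Cb\Vv)_\Cp=0$ for all $\Vq\in\Cp$, that is, when $\Vv\in V$. Hence this
range is a dense subspace of $V^\perp$.

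(i), (iii) By \eqref{eq:error} we have $\Vw_\alpha\in V^\perp$. This proves (i)
and $\Vw_\alpha=\Vu_\alpha^{(2)}$. Testing \eqref{eq:error} with $\alpha\Vv$ for
$\Vv\in V^\perp$ gives (iii).

(ii), (iv) Test \eqref{eq:error} with $\Vw_\alpha$. For every $\Vq\in\Cp$ the
Cauchy-Schwarz inequality yields
\[
  \|\Vw_\alpha\|_\alpha^2
  =(\ph^{(2)}-\Cb^*\Vq,\Vw_\alpha)_H+(\Vq,\Cb\Vw_\alpha)_\Cp
  \le\left(\|\ph^{(2)}-\Cb^*\Vq\|_H+\sqrt\alpha\,\|\Vq\|_\Cp\right)
  \|\Vw_\alpha\|_\alpha,
\]
and therefore
\begin{equation}\label{eq:key}
  \left(\|\Vu_\alpha-\ph^{(1)}\|_H^2+\frac1\alpha\|\Cb\Vu_\alpha\|_\Cp^2\right)^{1/2}
  \le\|\ph^{(2)}-\Cb^*\Vq\|_H+\sqrt\alpha\,\|\Vq\|_\Cp.
\end{equation}
The choice $\Vq=0$ gives (ii), because $\|\ph^{(2)}\|_H\le\|\ph\|_H=\|L\|_{H^*}$.
Given $\varepsilon>0$, choose $\Vq$ with $\|\ph^{(2)}-\Cb^*\Vq\|_H<\varepsilon$.
Then the right-hand side of \eqref{eq:key} is less than $\varepsilon$ for all
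small $\alpha$, which proves both limits in (iv).

(v) By \eqref{eq:error} and (ii),
$\|\ph-\Vu_\alpha\|_H=\frac1\alpha\|\Cb^*\Cb\Vw_\alpha\|_H
\le\frac1\alpha\|\Cb\|^2\|\ph^{(2)}\|_H$.
\end{proof}

\begin{remark}
Apart from the Cauchy-Schwarz inequality, the proof uses only the Riesz
representation and projection theorems, and both are needed to state the result.
The closest of the classical arguments is the ergodic one. To obtain (iv) in that
way, one bounds the operators $\alpha(\alpha+\Cb^*\Cb)^{-1}$ uniformly, proves
their convergence on the range of $\Cb^*\Cb$, extends it to the closure of that
range, identifies the closure by means of $\ker\Cb^*\Cb=\ker\Cb$, and finally
treats the residual with an energy identity. Of these steps only a density
argument is left above. The three separate estimates are replaced by
\eqref{eq:key}.
\end{remark}

\subsection{The case $H\subset H^1$ and $\Cp=L^2$}
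Let $H$ be any Hilbert space continuously embedded into $[H^1(\Omega)]^2$. The
standard example is the space $[\mathring H^1(\Omega)]^2$ of fields with mean
zero, normed by $\|\partial\Vu\|_{L^2}$.

\begin{problem}\label{prob:sobolev}
Given $\Vg\in[L^2(\partial\Omega)]^2$, solve \eqref{eq:min} with
$\Cp=[L^2(\Omega)]^2$, the Cauchy-Riemann operator $\Cb$ and
$L(\Vv)=\int_{\partial\Omega}\Vg\cdot\Vv\ds$.
\end{problem}

\begin{corollary}[{\cite[Prop.~3.5]{ISW}}]
The solution of Problem~\ref{prob:sobolev} satisfies (i)--(v). Moreover
\[
  \|\Vu_\alpha^{(2)}\|_H\le\|\ph^{(2)}\|_H\le C\|\Vg\|_{[L^2(\partial\Omega)]^2}
\]
with $C$ independent of $\alpha$ and $\Vg$.
\end{corollary}

\begin{proof}
The operator $\Cb$ is bounded since $|\Cb\Vu|^2\le2|\partial\Vu|^2$. If $C$ is the
norm of the trace operator $H\to[L^2(\partial\Omega)]^2$, then
$\|L\|_{H^*}\le C\|\Vg\|_{[L^2(\partial\Omega)]^2}$. Thus Theorem~\ref{thm:main}
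applies.
\end{proof}

\begin{remark}
The variants considered in \cite{ISW} need no further argument. Symmetrised
gradients, clamped boundary parts and discretisation change the space $H$. A
bounded weight $\mu$ replaces $\Cb$ by $\mu\Cb$ and $V$ by $\ker(\mu\Cb)$. The
volume form of the shape derivative is another choice of $L$.
\end{remark}

\section{Nearly holomorphic shape gradients in RKHS}\label{sec:4}
\subsection{Kernel estimates}
Let $\ksf\in C^2(\VR^2\times\VR^2)$ be a symmetric positive definite kernel. We
write $\Ch(S)$ for the RKHS of its restriction to a set
$S\subset\overline\Omega$, and put
$\kappa^2:=\max_{\Vx\in\overline\Omega}\ksf(\Vx,\Vx)$. For $f\in\Ch(S)$ and
$\Vx,\Vy\in S$, the reproducing property gives
\begin{equation}\label{eq:kernel}
\begin{aligned}
  |f(\Vx)|&\le\kappa\|f\|_{\Ch(S)},\\
  |f(\Vx)-f(\Vy)|^2&\le
  \big(\ksf(\Vx,\Vx)-2\ksf(\Vx,\Vy)+\ksf(\Vy,\Vy)\big)\|f\|_{\Ch(S)}^2.
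\end{aligned}
\end{equation}
In particular each $f\in\Ch(\Omega)$ extends continuously to $\overline\Omega$,
and the first bound persists there. The resulting boundary values are the trace
used in \cite{ISW}, which is defined through an extension to
$\Ch(\overline\Omega)\subset C(\overline\Omega)$.

To formulate the problem we need a standard property of $C^2$ kernels
\cite[Cor.~4.36]{SC}: every $f\in\Ch(\Omega)$ is continuously differentiable in
$\Omega$, and
\begin{equation}\label{eq:derivative}
  |\partial_if(\Vx)|^2\le
  (\partial_{x_i}\partial_{y_i}\ksf)(\Vx,\Vx)\,\|f\|_{\Ch(\Omega)}^2,
  \qquad\Vx\in\Omega,\ i=1,2.
\end{equation}

\subsection{The case of a pointwise penalty}
\begin{problem}\label{prob:rkhs}
Given $\Vp_1,\dots,\Vp_n\in\Omega$ and $\Vg\in[\Ch(\partial\Omega)]^2$, minimise
\[
  \frac12\left(\frac1n\sum_{\ell=1}^n|\Cb\Vu(\Vp_\ell)|^2+\alpha\|\Vu\|_H^2\right)
  -\alpha\int_{\partial\Omega}\Vg\cdot\Vu\ds
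\]
over $H=[\Ch(\Omega)]^2$.
\end{problem}

This is \eqref{eq:min} for the operator $\Vu\mapsto(\Cb\Vu(\Vp_\ell))_{\ell=1}^n$
with values in $\Cp=(\VR^2)^n$, where
$\|\Vq\|_\Cp^2=\frac1n\sum_\ell|\Vq_\ell|^2$. Accordingly $V$ now consists of the
fields with $\Cb\Vu(\Vp_\ell)=0$ for all $\ell$.

\begin{corollary}[{\cite[Prop.~4.5]{ISW}}]
The solution of Problem~\ref{prob:rkhs} satisfies (i)--(v). Moreover
\[
  \|\Vu_\alpha^{(2)}\|_H\le C\|\Vg\|_{[\Ch(\partial\Omega)]^2}
  \qquad\text{and}\qquad
  \lim_{\alpha\to0}\frac1{\sqrt\alpha}\max_\ell|\Cb\Vu_\alpha(\Vp_\ell)|=0,
\]
where $C=\kappa^2|\partial\Omega|$ is independent of $\alpha$ and $n$.
\end{corollary}

\begin{proof}
The operator is bounded by \eqref{eq:derivative}. Applying \eqref{eq:kernel} to
both factors in $L(\Vv)=\int_{\partial\Omega}\Vg\cdot\Vv\ds$ gives
$\|L\|_{H^*}\le C\|\Vg\|_{[\Ch(\partial\Omega)]^2}$. Now use
Theorem~\ref{thm:main} and $\max_\ell|\Vq_\ell|\le\sqrt n\,\|\Vq\|_\Cp$.
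\end{proof}

\section{Speed of convergence}\label{sec:5}
In this section we identify $\Vu$ with the function $u_1+iu_2$ of $z=x+iy$. Then
\begin{equation}\label{eq:complex}
  |\Cb\Vu|^2=4|\Vu_{\bar z}|^2,\qquad
  |\partial\Vu|^2=2|\Vu_z|^2+2|\Vu_{\bar z}|^2.
\end{equation}

\subsection{Linear convergence in $\mathring H^1$}
We use the classical $L^2$ isometry of the Beurling transform \cite[Ch.~4]{AIM}:
if $f\in L^2(\VC)$ has compact support, then its Cauchy transform $F$ lies in
$H^1_{\mathrm{loc}}(\VC)$ and satisfies $F_{\bar z}=f$ and
$\|F_z\|_{L^2(\VC)}=\|f\|_{L^2(\VC)}$.

\begin{proposition}\label{prop:rate}
Let $H=[\mathring H^1(\Omega)]^2$, $\Cp=[L^2(\Omega)]^2$ and $L\in H^*$. For all
$\alpha>0$,
\[
  \frac{\alpha}{2+\alpha}\|\ph^{(2)}\|_H\le\|\Vu_\alpha-\ph^{(1)}\|_H
  \le\frac{\alpha}{1+\alpha}\|\ph^{(2)}\|_H,
  \qquad\|\Cb\Vu_\alpha\|_\Cp\le\alpha\|\ph^{(2)}\|_H.
\]
\end{proposition}

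\begin{proof}
Write $\Vw=\Vu_\alpha-\ph^{(1)}$. The lower bound follows from \eqref{eq:error}
and $\|\Cb\|^2\le2$.

Let $f$ be the extension of $\Vw_{\bar z}$ by zero, let $F$ be its Cauchy
transform, and let $\Vv\in H$ be $F|_\Omega$ minus its mean. Then $\Vv-\Vw\in V$
and $\Vw\in V^\perp$, so \eqref{eq:complex} gives
\begin{equation}\label{eq:coercive}
  \|\Vw\|_H^2\le\|\Vv\|_H^2\le4\|f\|_{L^2(\VC)}^2=\|\Cb\Vw\|_\Cp^2.
\end{equation}
Testing \eqref{eq:error} with $\Vw$ yields
\[
  \|\Vw\|_H^2+\frac1\alpha\|\Cb\Vw\|_\Cp^2\le\|\ph^{(2)}\|_H\|\Vw\|_H.
\]
Inserting \eqref{eq:coercive} on the left proves the upper bound for $\|\Vw\|_H$.
Inserting it on the right proves the bound for $\Cb\Vw=\Cb\Vu_\alpha$.
\end{proof}

\subsection{A negative example: arbitrarily slow convergence}
No rate holds in the generality of Problem~\ref{prob:sobolev}. Consequently the
density argument in the proof of Theorem~\ref{thm:main} cannot be replaced by a
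coercivity estimate such as \eqref{eq:coercive}.

\begin{proposition}
Let $\Omega$ be the unit disc and let $\omega:(0,1]\to(0,\infty)$ tend to zero at
zero. There are a closed subspace $H\subset[\mathring H^1(\Omega)]^2$ and
$\Vg\in[L^2(\partial\Omega)]^2$ for which the solution of
Problem~\ref{prob:sobolev} satisfies
\[
  \limsup_{\alpha\to0}\frac{\|\Vu_\alpha-\ph^{(1)}\|_H}{\omega(\alpha)}=\infty.
\]
\end{proposition}

\begin{proof}
For $k\ge1$ choose $\lambda_k\in(0,1/k]$ with $\omega(\lambda_k)\le k^{-3}$, and
let $H$ be the closed real span of the fields
\[
  \Ve_k:=\frac{\sqrt{2-\lambda_k}\,z^k+\sqrt{\lambda_k}\,\bar z^k}{\sqrt{4\pi k}}.
\]
By \eqref{eq:complex} and integration in polar coordinates,
\[
  (\Ve_j,\Ve_k)_H=\delta_{jk},\qquad
  (\Cb\Ve_j,\Cb\Ve_k)_\Cp=\lambda_k\delta_{jk},\qquad
  \int_{\partial\Omega}\Ve_j\cdot\Ve_k\ds=\frac{\delta_{jk}}k.
\]
Hence $V=\{0\}$ and $\ph^{(1)}=0$. The series
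$\Vg:=\sum_kk^{-1}\Ve_k|_{\partial\Omega}$ converges in
$[L^2(\partial\Omega)]^2$, and $L(\Ve_k)=k^{-2}$. Testing \eqref{eq:riesz} with
$\Ve_k$ gives $(1+\lambda_k/\alpha)(\Vu_\alpha,\Ve_k)_H=k^{-2}$. For
$\alpha=\lambda_k$ we conclude that
$\|\Vu_\alpha\|_H\ge\frac12k^{-2}\ge\frac k2\,\omega(\alpha)$.
\end{proof}

\section{Summary and future work}
Both versions of the decomposition theorem of \cite{ISW} follow from equation
\eqref{eq:error} and the estimate \eqref{eq:key}. These require nothing of the
penalty operator and the shape derivative beyond linearity and continuity.

Special properties of the Cauchy-Riemann operator enter only through the rate. It
is linear on $[\mathring H^1(\Omega)]^2$, but may be lost entirely on a closed
subspace. A natural question, which we do not address, is for which families of
finite element spaces a bound as in Proposition~\ref{prop:rate} holds uniformly in
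the mesh size.

\end{document}
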